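# Approximation thresholds for robust network design with commodity dependent outsourcing costs

Claude

*Autonomous unpublished manuscript*

Pessoa and Poss proved that robust network design with uncertain outsourcing cost is polynomially solvable when all prices follow one index, and $co\mathcal{NP}$-hard when they may move separately. We determine the approximability of the problem between these two extremes. We consider convex uncertainty sets that contain the nominal scenario and have an efficient separation oracle. We assume that the set is symmetric or that it keeps prices and demands nonnegative.

If the relative prices of any two commodities differ by at most $2\beta$, and their relative demands by at most $2\gamma$, then the problem can be approximated within $1+\beta\gamma$, up to an arbitrarily small additive error. Unless $\mathcal P=\mathcal{NP}$, no smaller constant is possible for any $\beta,\gamma>0$, even for a single arc and a symmetric polytope. Both statements extend to joint bounds on prices and demands. The approximation is given by one conic program, which is an exact reformulation when there is one price index. For nonnegative data, we also find the threshold when the bounds are on ratios instead of differences.

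*Key words:* Robust optimization; Network design; Random recourse; Second-order cone programming; Hardness of approximation

## 1. Introduction

An operator who plans a telecommunications network can either install capacity for a commodity or pay another carrier to handle it. Neither the future traffic nor the price charged by that carrier is known when the decision is made. The outsourcing bill is therefore a sum of products of uncertain quantities, and its worst case is the value of a non-convex quadratic program.

Pessoa and Poss (2015) introduced this model and proved two complexity results. If all prices are proportional to one uncertain index, the bill is a single product of two affine functions. The problem is then polynomially solvable by cutting planes for symmetric convex uncertainty sets (their Theorem 3). If prices are arbitrary affine functions of the uncertainty, the problem is strongly $co\mathcal{NP}$-complete for general polytopes (their Theorem 4). The first result ceases to apply as soon as one price departs from the index. The second uses a polytope that is not symmetric, and its reduction does not exclude any constant approximation factor.

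General methods for quadratic uncertainty do not close this gap. The semidefinite approximation of Ben-Tal et al. (2002) is exact for one ellipsoid. For intersections of ellipsoids, its guarantee concerns the size of the uncertainty set and deteriorates as the description of the set grows. The exact method of Bertsimas et al. (2024) relies on branch-and-bound. Approximation schemes exist for functions of fixed rank (Mittal and Schulz, 2013) and for quadratic programs with a fixed number of non-convex directions (Vavasis, 1992; Del Pia, 2026). When each commodity has its own price, both parameters can grow linearly with the number of commodities.

We show that the approximability of the problem is governed by how far the commodities can move *relative to each other*. Express prices and demands as multiples of their nominal values. Suppose that, in every scenario, the (price, demand) pairs of any two commodities differ by a vector in $2D$, where $D$ is a symmetric convex polygon. Movements shared by all commodities are not restricted. Define
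$$\tau(D)=\max\{ab : (a,b)\in D\}.$$
Our contributions are the following. The algorithms apply to tractable convex sets that contain the nominal scenario and that are symmetric or keep prices and demands nonnegative.

- We approximate the problem within $1+\tau(D)$. The case $\tau(D)=0$ contains Theorem 3 of Pessoa and Poss. It also contains models where all prices move separately.
- We obtain this factor from one robust linear constraint and $O(|K|)$ three-dimensional second-order cones, where $K$ is the set of commodities. For one price index, this gives an exact compact reformulation for every type of uncertainty set used by Pessoa and Poss. Their compact reformulation was semidefinite and required an ellipsoid.
- We prove that $1+\tau(D)$ is optimal for every $D$ with $\tau(D)>0$, unless $\mathcal P=\mathcal{NP}$. This holds for one arc and a symmetric polytope, and even for algorithms that return a design without estimating its cost. In particular, the threshold for symmetric polytopes with arbitrary nonnegative affine prices and demands is exactly $2$.
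- For nonnegative data, suppose instead that relative prices stay within a factor $M>1$ of each other, and relative demands within a factor $N>1$. We prove that the threshold is then $\big((1+\sqrt{MN})/(\sqrt M+\sqrt N)\big)^2$. It becomes $M$ when no bound is placed on the demands.

Several ingredients are classical. The two thresholds correspond to the constants in the covariance inequalities of Grüss (1935) and Karamata (1948). We treat constraints that are concave in the uncertainty by duality, as in Ben-Tal et al. (2015), and we use the inequalities of McCormick (1976). Norm maximization over polytopes was already known to be hard to approximate (Brieden, 2002). Our encoding of label cover by a subspace follows Guruswami et al. (2016) and Briët et al. (2017). The step from hardness of the value to hardness of finding a design adapts pruning arguments for selective and membership comparable sets (Selman, 1979; Ogihara, 1995). To our knowledge, the conic reformulation and the matching thresholds are new.

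Section 2 states the problem and our assumptions. Section 3 derives the conic reformulation, and Section 4 gives the polynomial time algorithms. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Mathematical formulation

Let $G=(V,A)$ be a directed graph with unit capacity costs $c_a\ge0$ and initial capacities $u_a\ge 0$. Let $g^k$ be the outsourced fraction of commodity $k\in K$, and let $f^k_a$ be the fraction routed on arc $a$. We denote by $P$ the polytope of pairs $(f,g)$ with entries in $[0,1]$ such that each $f^k$ is a flow of value $1-g^k$ from the source of $k$ to its destination.

The uncertainty set $\Xi\subset\mathbb R^n$ is compact and convex, and it contains the nominal scenario $0$. The price $\rho^k(\xi)$ and the demand $d^k(\xi)$ are rational affine functions, with nominal values $\overline\rho^k=\rho^k(0)>0$ and $\overline d^k=d^k(0)>0$. The problem is
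$$
(RND)\qquad
\begin{array}{ll}
\min & \displaystyle\sum_{a\in A}c_ax_a+F(g)\\[2mm]
\text{s.t.} & \displaystyle\sum_{k\in K}d^k(\xi)f_a^k\le u_a+x_a\qquad a\in A,\ \xi\in\Xi\\[2mm]
& (f,g)\in P,\quad x\ge0,
\end{array}
$$
where $F(g)=\max_{\xi\in\Xi}\sum_{k}\rho^k(\xi)d^k(\xi)g^k$. We call a feasible solution a *design* and denote the optimal cost by $OPT$. The following assumption is in force throughout.

**Assumption 1.** *Either $\Xi=-\Xi$, or all functions $\rho^k$ and $d^k$ are nonnegative on $\Xi$.*

We introduce the relative prices, relative demands and nominal bills
$$p^k(\xi)=\frac{\rho^k(\xi)}{\overline\rho^k},\qquad q^k(\xi)=\frac{d^k(\xi)}{\overline d^k},\qquad w^k=\overline\rho^k\,\overline d^k g^k,\qquad W=\sum_{k\in K}w^k .$$
Notice that $w$ and $W$ are linear in $g$. Writing $B_g(\xi)=\sum_k w^kp^k(\xi)q^k(\xi)$, we have
$$F(g)=\max_{\xi\in\Xi}B_g(\xi)\ \ge\ B_g(0)=W. \tag{1}$$

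Let $D=-D\subset\mathbb R^2$ be a convex polygon with rational vertices, possibly reduced to a segment or a point. An instance has *spread $D$* if
$$\big(p^k(\xi)-p^l(\xi),\ q^k(\xi)-q^l(\xi)\big)\in 2D\qquad k,l\in K,\ \xi\in\Xi. \tag{2}$$
We write $\tau=\tau(D)$ and give four examples.

1. In the model of Pessoa and Poss all $p^k$ coincide. We can take $D$ inside the vertical axis, so $\tau=0$.
2. If $D=[-\beta,\beta]\times[-\gamma,\gamma]$, then $\tau=\beta\gamma$. For instance, individual deviations of up to 10% of the nominal price and 50% of the nominal demand, added to arbitrary common movements, give $\tau=0.05$.
3. If $\Xi$ is symmetric and the data are nonnegative, then $p^k(-\xi)=2-p^k(\xi)$ shows that $p^k\in[0,2]$. The same holds for $q^k$. Hence we can always take $D=[-1,1]^2$ and $\tau=1$.
4. Suppose that each demand reacts to its own price with elasticity $-e<0$. That is, $q^k=q^0-e(p^k-1)+z^k$, where $q^0(\xi)$ is common to all commodities and $|z^k(\xi)|\le\gamma$. We can take $D$ inside the strip $|ea+b|\le\gamma$, so $\tau\le\gamma^2/(4e)$ for arbitrary prices. In particular, $\tau=0$ when $\gamma=0$.

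For statements on running time, we call $\Xi$ *tractable* in two cases: it is a rational polytope given by inequalities, or it is a convex body given by a polynomial time separation oracle together with an inner and an outer ball. A class of instances is *approximable within $T$* if a design of cost at most $T\cdot OPT+\epsilon$ can be computed in time polynomial in the input size and $\log(1/\epsilon)$. For $T=1$, this is the usual meaning of polynomial solvability in convex optimization.

## 3. Conic reformulation

We suppose in this section that the instance has spread $D$. We first replace $F$ by a function $\widehat F$ within a factor $1+\tau$ of it. We then describe the epigraph of $\widehat F$ by conic constraints.

### 3.1 A surrogate for the outsourcing cost

We say that $D$ is *axial* if it lies in a coordinate axis.

**Lemma 1.** *If $D$ is not axial, one can compute in polynomial time a rational $\kappa>0$ such that $(\kappa a+b)^2\le4\kappa\tau$ for all $(a,b)\in D$. If $\tau>0$, the maximum defining $\tau$ is attained at a rational point with positive coordinates.*

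*Proof.* If $\tau=0$, then $D$ contains no neighborhood of the origin. Being symmetric and convex, it is a segment. Its slope is negative, and we let this slope be $-\kappa$.

If $\tau>0$, the product $ab$ is maximized on an edge of $D$, along which it is a rational polynomial of degree at most two. We can thus compute a rational maximizer $(a^*,b^*)$, and by symmetry we may take it positive. First-order optimality gives $b^*a+a^*b\le2a^*b^*$ on $D$. Let $\kappa=b^*/a^*$. By symmetry, $|\kappa a+b|\le2b^*$ on $D$, and $(2b^*)^2=4\kappa\tau$. □

Fix $g\ge0$ with $W>0$. For $z\in\mathbb R^K$, let $\langle z\rangle=\sum_kw^kz^k/W$ and $\operatorname{Var}(z)=\langle z^2\rangle-\langle z\rangle^2$. If $D$ is not axial, we set
$$s^k=\kappa p^k+q^k,\qquad \delta^k=\kappa p^k-q^k,$$
so that $4\kappa p^kq^k=(s^k)^2-(\delta^k)^2$. We then define
$$
L_g=B_g-\frac{W}{4\kappa}\operatorname{Var}(s)
=\frac W{4\kappa}\Big(\langle s\rangle^2-\langle\delta^2\rangle\Big)
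=W\Big(\langle p\rangle\langle q\rangle-\frac{\operatorname{Var}(\delta)}{4\kappa}\Big). \tag{3}
$$
The middle expression has only one positive square, whereas $B_g$ has one for each commodity.

If $D$ is axial, then all $p^k$ or all $q^k$ coincide, and we define $L_g=B_g=W\langle p\rangle\langle q\rangle$. This is the last expression of (3) without its variance term. In both cases we let
$$\widehat F(g)=\max_{\xi\in\Xi}L_g(\xi)+\tau W,\qquad \widehat F(0)=0 .$$

**Lemma 2.** *For all $g\ge0$, we have $F(g)\le\widehat F(g)\le(1+\tau)F(g)$. If $g\ne0$, every maximizer of $L_g$ over $\Xi$ satisfies $\langle p\rangle>0$ and $\langle q\rangle>0$.*

*Proof.* The inequalities are trivial if $g=0$ or if $D$ is axial. Otherwise, (2) and Lemma 1 show that the numbers $s^k(\xi)$, $k\in K$, lie in an interval of length $4\sqrt{\kappa\tau}$. Their variance is at most their mean squared distance to the midpoint of this interval, hence at most $4\kappa\tau$. Thus $L_g\le B_g\le L_g+\tau W$ on $\Xi$. Maximizing gives $F\le\widehat F\le F+\tau W$, and we have $W\le F$ by (1).

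Let $\xi$ maximize $L_g$. Since $L_g(\xi)\ge L_g(0)=W>0$, the last expression of (3) gives $\langle p\rangle\langle q\rangle>0$ at $\xi$. Suppose that both factors are negative. Then $\Xi$ is symmetric by Assumption 1. Replacing $\xi$ by $-\xi$ turns $p^k$ into $2-p^k$ and $q^k$ into $2-q^k$. This leaves the variance term unchanged and strictly increases $\langle p\rangle\langle q\rangle$, a contradiction. □

### 3.2 Conic constraints

**Theorem 1.** *Let the instance have spread $D$, and let $g\ge0$.*

1. *Suppose that $D$ lies in the vertical axis, so that all $p^k$ equal one function $p$. Then $\theta\ge F(g)$ if and only if there exist $h$ and $y$ such that*
$$
\begin{aligned}
& h\,p(\xi)+\sum_{k\in K}w^kq^k(\xi)\le2y\qquad \xi\in\Xi,\\
& y^2\le\theta h,\qquad \theta,h\ge0 .
\end{aligned}\tag{4}
$$
*For the horizontal axis, the same holds with $p$ and $q$ exchanged.*

2. *Suppose that $D$ is not axial. Then $\theta\ge\widehat F(g)$ if and only if there exist $y,t\in\mathbb R^{\{0\}\cup K}$ such that*
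$$\sum_{k\in K}\big(w^ks^k(\xi)-y^k\delta^k(\xi)\big)\le y^0\qquad\xi\in\Xi, \tag{5}$$
$$
\begin{aligned}
&(y^0)^2\le4\kappa(\theta-\tau W)\,t^0,\qquad (y^k)^2\le w^kt^k\quad (k\in K),\\
& t^0+\sum_{k\in K}t^k\le W,\qquad t\ge0,\qquad\theta\ge\tau W .
\end{aligned}\tag{6}
$$

*Proof.* If $g=0$, each condition reduces to $\theta\ge0$. We therefore assume $W>0$.

For part 1, let $Q=\sum_kw^kq^k$. By Lemma 2, $F(g)=p^*Q^*$, where $p^*,Q^*>0$ are the values of $p$ and $Q$ at a maximizer. Suppose that (4) holds. Scenario $0$ gives $y>0$, and hence $h>0$. Then
$$2\sqrt{hp^*Q^*}\le hp^*+Q^*\le2y\le2\sqrt{\theta h},$$
so $F(g)\le\theta$. Conversely, first-order optimality gives $Q^*p+p^*Q\le2p^*Q^*$ on $\Xi$. If $\theta\ge F(g)$, then $h=Q^*/p^*$ and $y=Q^*$ satisfy (4).

For part 2, both conditions imply that $\theta'=\theta-\tau W$ is nonnegative, so we assume this. Define
$$S(\xi)=\sum_kw^ks^k(\xi),\qquad \Delta(\xi)=\sqrt{W\Big(4\kappa\theta'+\sum_kw^k\delta^k(\xi)^2\Big)} .$$
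By (3), $L_g(\xi)\le\theta'$ if and only if $|S(\xi)|\le\Delta(\xi)$. By Lemma 2, $S$ is positive at any maximizer of $L_g$. Therefore
$$\theta\ge\widehat F(g)\iff S(\xi)\le\Delta(\xi)\ \text{ for all }\xi\in\Xi. \tag{7}$$
Let $Y$ be the set of vectors $y$ that satisfy (6) for some $t$. It consists of the vectors with $y^0=\sqrt{4\kappa\theta'}\,z^0$ and $y^k=\sqrt{w^k}\,z^k$, where $\|z\|_2^2\le W$. So $Y$ is compact and convex, and the Cauchy–Schwarz inequality gives
$$\Delta(\xi)=\max_{y\in Y}\Big(y^0+\sum_ky^k\delta^k(\xi)\Big).$$
The right-hand side of (7) now reads
$$\max_{\xi\in\Xi}\ \min_{y\in Y}\Big(S(\xi)-\sum_ky^k\delta^k(\xi)-y^0\Big)\le0 .$$
The expression is affine in $\xi$ and in $y$, so the minimax theorem lets us exchange the two operators. The resulting inequality says that some $y\in Y$ satisfies (5). □

Replace $F(g)$ in $(RND)$ by a variable $\theta$ subject to (4), or to (5) and (6). By Lemma 2, the optimal value of the new program lies between $OPT$ and $(1+\tau)OPT$. Moreover, the true cost of each of its solutions is at most the objective value.

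All robust constraints of this program are affine in $\xi$ and in the variables, and all nonlinear constraints are rotated second-order cones. Suppose that $\Xi$ is a polytope, a centered ellipsoid, or the intersection of a centered ellipsoid and a centered box. The usual dualization (Ben-Tal et al., 2009; see also Theorem 2 of Pessoa and Poss, 2015) then yields a second-order cone program of polynomial size. Since Lemma 2 holds for every $g\ge0$, the bound $1+\tau$ on its value is preserved if capacities or flows are required to be integer.

## 4. Decomposition

We now turn to running times, for sets that may be known only through an oracle.

### 4.1 Cutting plane algorithm

Let $\widetilde F$ be the supremum on $[0,1]^K$ of a family of linear functions of $g$, which we call *cuts*. We assume that their coefficients are bounded in absolute value by a number of polynomial encoding length. A *cut procedure* receives $g$ and $\epsilon'>0$, and returns a cut whose value at $g$ is at least $\widetilde F(g)-\epsilon'$.

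**Lemma 3.** *Suppose that $\Xi$ is tractable and that $F\le\widetilde F\le TF$, where $T\ge1$. Then a design of cost at most $T\cdot OPT+\epsilon$ can be computed with a number of operations and of calls to the cut procedure that is polynomial in the input size and $\log(1/\epsilon)$. The arguments of these calls have polynomial encoding length.*

*Proof.* Eliminating $x$ leads to the convex function
$$\Psi(f,g)=\sum_{a\in A}c_a\max\Big\{0,\ \max_{\xi\in\Xi}\sum_kd^k(\xi)f^k_a-u_a\Big\}+\widetilde F(g),$$
whose minimum over $P$ is at most $T\cdot OPT$. At any point of $P$, linear optimization over $\Xi$ and the cut procedure provide an affine minorant of $\Psi$ that is tight up to any prescribed error. Since $P$ is an explicit rational polytope, the ellipsoid method in its affine hull finds a point of $P$ that is $\epsilon/2$-optimal for $\Psi$ (Grötschel et al., 1993). We finally set each $x_a$ to an upper estimate of the required capacity, with total excess cost at most $\epsilon/2$. The design is feasible, and $F\le\widetilde F$ gives the bound on its cost. □

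### 4.2 Bounded spread

**Theorem 2.** *Instances of $(RND)$ with spread $D$ and a tractable uncertainty set satisfying Assumption 1 are approximable within $1+\tau(D)$. The polygon $D$ may be part of the input.*

*Proof.* We apply Lemma 3 to $\widehat F$. If $D$ is axial, the cuts are the functions $g\mapsto B_g(\xi)$ for $\xi\in\Xi$. Otherwise they are
$$g\ \mapsto\ \sum_{k\in K}w^k\Big(p^k(\xi)q^k(\xi)-\frac{(s^k(\xi)-\sigma)^2}{4\kappa}+\tau\Big),$$
where $\xi\in\Xi$ and $\min_ks^k(\xi)\le\sigma\le\max_ks^k(\xi)$. For $g\neq0$, this expression is at most $L_g(\xi)+\tau W$, with equality when $\sigma=\langle s(\xi)\rangle$. So $\widehat F$ is the supremum of the cuts, and the cut procedure only has to maximize $L_g$ over $\Xi$.

By Lemma 2, all maximizers belong to
$$\Xi_g=\{\xi\in\Xi:\ \langle p\rangle\ge0,\ \langle q\rangle\ge0,\ L_g\ge W/2\}.$$
By (3), $L_g/W$ has the form $ab-\|z\|_2^2$, where $a=\langle p\rangle$, $b=\langle q\rangle$ and $z$ are affine in $\xi$. The function $\sqrt{ab-\|z\|_2^2}$ is concave on the cone $\{a,b\ge0,\ ab\ge\|z\|_2^2\}$. Hence $\Xi_g$ is convex and $\sqrt{L_g/W}$ is concave on it.

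At the origin we have $a=b=1$ and $z=0$. Thus $\Xi_g$ contains $\lambda\Xi$ for a rational $\lambda>0$ of polynomial encoding length. The ellipsoid method therefore maximizes $\sqrt{L_g/W}$ over $\Xi_g$ to the required precision in polynomial time. □

### 4.3 Bounded ratios

For very asymmetric sets, the differences in (2) can be large, and bounds on ratios can be more informative. In this subsection, all prices and demands are nonnegative on $\Xi$.

Let $M,N\ge1$ be rational. An instance has *ratios $(M,N)$ with $r$ regions* if it comes with a partition $K_1,\dots,K_r$ of $K$ such that
$$p^k(\xi)\le Mp^l(\xi),\qquad q^k(\xi)\le Nq^l(\xi)$$
for all $\xi\in\Xi$ and all $k,l$ in the same region. We also allow $N=\infty$, which means that the second condition is dropped. Define
$$C(M,N)=\left(\frac{1+\sqrt{MN}}{\sqrt M+\sqrt N}\right)^2=1+\frac{(M-1)(N-1)}{(\sqrt M+\sqrt N)^2},\qquad C(M,\infty)=M .$$
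For finite $N$ and $\lambda\in(0,1)$, direct expansion and the arithmetic-geometric mean inequality give
$$
\frac{1-\lambda+\lambda MN}{(1-\lambda+\lambda M)(1-\lambda+\lambda N)}
=1+\frac{(M-1)(N-1)}{M+N+\frac{1-\lambda}{\lambda}+MN\frac{\lambda}{1-\lambda}}\le C(M,N), \tag{8}
$$
with equality at $\lambda=1/(1+\sqrt{MN})$.

**Lemma 4.** *Let $M,N>1$ and $a,b,U>0$.*

1. *If $N$ is finite, the concave function*
$$m(p,q)=\min\{Maq+bp-Mab,\ \ aq+Nbp-Nab,\ \ Maq,\ \ Nbp\}$$
*satisfies $m\ge pq$ on $[a,Ma]\times[b,Nb]$ and $m\le C(M,N)\,pq$ on $\mathbb R^2_+$.*

2. *The concave function $m(p,q)=M\big(aq-U\max\{0,a-p\}\big)$ satisfies $m\ge pq$ on $[a,Ma]\times[0,U]$ and $m\le Mpq$ on $\mathbb R_+\times[0,U]$.*

*Proof.* In part 1, the first two terms equal $pq+(Ma-p)(q-b)$ and $pq+(p-a)(Nb-q)$. Hence all four terms are at least $pq$ on the box.

Consider next a point of $\mathbb R_+^2$ outside the box. If $p>Ma$ or $q>Nb$, the third or the fourth term is at most $pq$. Otherwise $q<b$ or $p<a$, and the first or the second term is at most $pq$.

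It remains to prove the upper bound inside the box. By scaling, we may take $a=b=1$. The diagonal from $(1,1)$ to $(M,N)$ splits the box into two triangles. We use the first term on the lower triangle and the second term on the upper one. The chosen term equals $pq$ on the two sides that the triangle shares with the box. At the diagonal point $(1-\lambda+\lambda M,\,1-\lambda+\lambda N)$, it equals $1-\lambda+\lambda MN$. By (8), the difference between $C(M,N)pq$ and this term is thus nonnegative on the boundary of the triangle. The difference is concave in direction $(1,-1)$, so it is nonnegative on the whole triangle.

In part 2, $m=Maq$ when $p\ge a$, which gives both bounds in that case. When $p<a$, we have $aq-U(a-p)\le aq-q(a-p)=pq$. □

**Theorem 3.** *Fix $M$, $N$ and $r$, where $N$ may be infinite. For every rational $\eta\in(0,1]$, instances with nonnegative prices and demands, a tractable uncertainty set, and ratios $(M,N)$ with $r$ regions are approximable within $(1+2\eta)\,C(M,N)$. The running time is also polynomial in $1/\eta$.*

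*Proof.* Let $U\ge1$ be a rational upper bound on all $p^k$ and $q^k$ over $\Xi$, of polynomial encoding length. Let $\Lambda$ consist of the numbers $U(1+\eta)^{-i}$, $i=0,1,\dots$, up to and including the first one that is below $\eta/(MU)$ and, if $N$ is finite, also below $\eta/(NU)$. Then $|\Lambda|=O(\eta^{-1}\log(2U/\eta))$.

Set $M'=(1+\eta)M$ and $N'=(1+\eta)N$. The definition of $C$ gives $C(M',N')\le(1+\eta)C(M,N)$. Let $\mathcal M$ consist of the zero function and the functions of Lemma 4 with parameters $M',N'$ and $a,b\in\Lambda$. We use part 1 of the lemma if $N$ is finite, and part 2 otherwise. Define
$$\widetilde F(g)=\eta W+\max_{m_1,\dots,m_r\in\mathcal M}\ \max_{\xi\in\Xi}\ \sum_{j=1}^r\sum_{k\in K_j}w^k\,m_j\big(p^k(\xi),q^k(\xi)\big).$$
Lemma 4 and (1) yield $\widetilde F\le(\eta+C(M',N'))F\le(1+2\eta)C(M,N)F$.

To prove $F\le\widetilde F$, fix $\xi$ and a region $K_j$. Let $p_{\min}$ and $q_{\min}$ be the smallest relative price and demand in the region. Suppose first that $p_{\min}\le\eta/(MU)$, or that $N$ is finite and $q_{\min}\le\eta/(NU)$. Then $p^kq^k\le\eta$ throughout the region, and we take $m_j=0$. Otherwise, we round $p_{\min}$ down to $a\in\Lambda$ and, if $N$ is finite, $q_{\min}$ down to $b\in\Lambda$. All pairs $(p^k,q^k)$ of the region lie in the corresponding box of Lemma 4, so the associated function satisfies $m_j(p^k,q^k)\ge p^kq^k$. Summing over the regions gives $B_g(\xi)\le\widetilde F(g)$.

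Each choice of $m_1,\dots,m_r$ and $\xi$ defines a cut. The cut procedure enumerates the $|\mathcal M|^r$ tuples and maximizes a concave function over $\Xi$ for each of them. Lemma 3 concludes the proof. □

For $M=1$, Theorem 3 is an approximation scheme for a fixed number of regional price indices, a fixed-rank situation of the kind studied by Mittal and Schulz (2013). For $M>1$ the rank is unrestricted.

## 5. Hardness of approximation

We prove in this section that the constants in Theorems 2 and 3 cannot be improved. We start from the smooth label cover problem. An instance consists of a regular graph $(V',E')$ and a map $\pi_{ev}:[n_1]\to[n_2]$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V'\to[n_1]$ *satisfies* $e=\{v,v'\}$ if $\pi_{ev}(\ell(v))=\pi_{ev'}(\ell(v'))$. The instance is *$\zeta$-smooth* if, for every vertex $v$ and all labels $i\ne i'$, at most a fraction $\zeta$ of the edges $e$ at $v$ have $\pi_{ev}(i)=\pi_{ev}(i')$.

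The next result is due to Guruswami et al. (2016), building on Khot (2002). It is contained in Theorem 2.1 of the arXiv version of Briët et al. (2017).

**Theorem 4.** *For every $\zeta>0$ there are constants $n_1,n_2$ such that it is $\mathcal{NP}$-hard to distinguish $\zeta$-smooth instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\zeta$ of the edges.*

We first turn this into a statement about subspaces.

**Lemma 5.** *Fix an integer $R\ge2$ and $\eta>0$. Given a Boolean formula $\varphi$, one can construct in polynomial time a finite set $J$ and a subspace $H\subseteq\mathbb R^J$ with the following properties.*

1. *Every $\xi\in H$ satisfies $\sum_{k\in J}\xi^k=0$.*
2. *If $\varphi$ is satisfiable, there is a map $\psi:J\to\mathbb Z_R$ such that $\omega\circ\psi\in H$ for every $\omega:\mathbb Z_R\to\mathbb R$ with zero sum.*
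3. *If $\varphi$ is unsatisfiable, every $\xi\in H$ satisfies $\frac1{|J|}\sum_{k\in J}(\xi^k)^2\le\eta\,(\max_k\xi^k-\min_k\xi^k)^2$.*

*The subspace is given by linear equations whose coefficients belong to a fixed finite set of rationals.*

*Proof.* Apply Theorem 4 with $\zeta=\eta/2$ to obtain a label cover instance from $\varphi$. Let $J=V'\times\mathbb Z_R^{n_1}$. We define $H$ as the set of vectors
$$\xi^{(v,\sigma)}=\sum_{i=1}^{n_1}\chi_{v,i}(\sigma_i),$$
where the functions $\chi_{v,i}:\mathbb Z_R\to\mathbb R$ have zero sum and satisfy
$$\sum_{i\in\pi_{ev}^{-1}(j)}\chi_{v,i}=\sum_{i\in\pi_{ev'}^{-1}(j)}\chi_{v',i}\qquad e=\{v,v'\}\in E',\ j\in[n_2]. \tag{9}$$
The value $\chi_{v,i}(z)$ is the average of $\xi^{(v,\sigma)}$ over the vectors $\sigma$ with $\sigma_i=z$. Substituting these averages gives explicit equations in $\xi$. Their coefficients come from a fixed finite set because $R$ and $n_1$ are constants.

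Property 1 is immediate. For property 2, let $\ell$ satisfy all edges and set $\psi(v,\sigma)=\sigma_{\ell(v)}$. The choice $\chi_{v,\ell(v)}=\omega$, with all other functions equal to zero, satisfies (9) and produces $\omega\circ\psi$.

For property 3, we may scale $\xi$ so that $\max_k\xi^k-\min_k\xi^k=1$, since the only constant vector in $H$ is zero. The coordinates $\sigma_i$ can be chosen independently, and each $\chi_{v,i}$ has zero sum. Hence, for every $v$,
$$\sum_i\max_z|\chi_{v,i}(z)|\le\sum_i\big(\max\chi_{v,i}-\min\chi_{v,i}\big)\le1 .$$
Fix $z\in\mathbb Z_R$ and let $\mu_v(i)=\chi_{v,i}(z)$, so that $\|\mu_v\|_1\le1$. Let $\nu_e(j)$ be the common value at $z$ of the two sides of (9).

Label the vertices independently at random, so that $v$ receives label $i$ with probability at least $|\mu_v(i)|$. The label of each endpoint of $e$ projects to $j$ with probability at least $|\nu_e(j)|$. Thus $e$ is satisfied with probability at least $\|\nu_e\|_2^2$. For a fixed vertex $v$ and a uniformly random edge $e$ at $v$, smoothness gives
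$$\mathbb E_e\|\nu_e\|_2^2=\|\mu_v\|_2^2+\sum_{i\ne i'}\mu_v(i)\mu_v(i')\Pr_e[\pi_{ev}(i)=\pi_{ev}(i')]\ \ge\ \|\mu_v\|_2^2-\zeta .$$
The graph is regular, so the expected fraction of satisfied edges is at least $\mathbb E_v\|\mu_v\|_2^2-\zeta$. As $\varphi$ is unsatisfiable, it follows that $\mathbb E_v\sum_i\chi_{v,i}(z)^2\le2\zeta$ for every $z$.

Finally, for uniformly random $\sigma$, the variables $\chi_{v,i}(\sigma_i)$ are independent with mean zero. Therefore
$$\frac1{|J|}\sum_{k\in J}(\xi^k)^2=\mathbb E_z\,\mathbb E_v\sum_i\chi_{v,i}(z)^2\le2\zeta=\eta .\qquad\square$$

Lemma 5 makes the worst-case bill hard to estimate. This alone does not make a good design hard to find, since an algorithm could hedge between building and outsourcing without evaluating either option. The next lemma excludes this possibility.

**Lemma 6.** *Fix positive rationals $a,b,\beta,\gamma$, and let $T=1+\beta\gamma ab$. Consider the instances with a single arc in which*
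$$\Xi=H\cap[-a,b]^K,\qquad p^k(\xi)=1+\beta\xi^k,\qquad q^k(\xi)=1+\gamma\xi^k,$$
*for some subspace $H$.*

1. *For every fixed $\epsilon\in(0,T-1)$, it is strongly $co\mathcal{NP}$-hard to distinguish $OPT\le1+\epsilon$ from $OPT\ge T$.*
2. *If these instances are approximable within a constant $T_0<T$, then $\mathcal P=\mathcal{NP}$.*

*Proof.* Choose $R$ such that $Ra/(a+b)$ is an integer. Let $\omega$ take the value $b$ on a fraction $a/(a+b)$ of $\mathbb Z_R$, and the value $-a$ elsewhere. Its mean is $0$ and its mean square is $ab$. Hence the mean of $(1+\beta\omega)(1+\gamma\omega)$ is $T$.

Let formulas $\varphi_1,\dots,\varphi_m$ be given. We apply Lemma 5 to each of them, with a constant $\eta$ to be chosen later, and obtain pairs $(J_j,H_j)$. Let $K$ be the disjoint union of the blocks $J_j$, and let $H=H_1\times\dots\times H_m$. We set $\overline\rho^k=1$ and $\overline d^k=1/|J_j|$ for $k\in J_j$. All commodities join the two ends of the single arc, which has initial capacity $m-1$ and unit cost $T$. By property 1 of Lemma 5, each block has total demand $1$ in every scenario.

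Suppose that $\varphi_j$ is unsatisfiable. Outsourcing block $j$ and routing all other blocks requires no new capacity. Properties 1 and 3 then give
$$OPT\le1+\beta\gamma\,\eta\,(a+b)^2. \tag{10}$$

Now consider any design, and denote its cost by $Z$. Let $g_j=\sum_{k\in J_j}g^k/|J_j|$. Scenario $0$ forces $x\ge1-\sum_jg_j$. Since $\Xi$ is a product over the blocks, the worst-case bill is the sum of the worst-case bills of the blocks. That of block $j$ is at least $g_j$, again by scenario $0$.

If $\varphi_j$ is satisfiable, property 2 shows that the $R$ vectors
$$\xi^k=\omega(\psi(k)+z)\quad(k\in J_j),\qquad z\in\mathbb Z_R,$$
are scenarios for block $j$. Their average bill is $Tg_j$, whatever the individual values $g^k$ are. We conclude that
$$Z\ge\max\Big\{1,\sum_jg_j\Big\},\qquad Z\ge T-(T-1)\sum_{j:\ \varphi_j\text{ unsatisfiable}}g_j . \tag{11}$$

With $m=1$ and $\eta$ small, (10) and (11) prove part 1, because all numerators and denominators in the instance are polynomially bounded.

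For part 2, notice that $OPT\ge1$ by (11). After increasing $T_0$ slightly, we may thus assume that the algorithm returns a design with $Z\le T_0\cdot OPT$. We choose $\eta$, and then an integer $m_0\ge2$, such that
$$T_1:=T_0\big(1+\beta\gamma\eta(a+b)^2\big)<T,\qquad \frac T{m_0}<\frac{T-T_1}{T-1}.$$
Suppose that $m\ge m_0$ and that exactly one formula $\varphi_{j^*}$ is unsatisfiable. The returned design has $Z\le T_1$ by (10). Then (11) gives
$$g_{j^*}\ge\frac{T-T_1}{T-1}>\frac Tm>\frac1m\sum_jg_j .$$
In this situation, an index that minimizes $g_j$ is therefore different from $j^*$.

We use this fact to decide whether a formula $\varphi$ is satisfiable. We maintain a list of assignments to its first $i$ variables. The invariant is that, if $\varphi$ is satisfiable, some member of the list extends to a satisfying assignment. Initially $i=0$ and the list contains the empty assignment. To increase $i$, we replace each member by its two extensions.

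Then, as long as the list has $m\ge m_0$ members, we proceed as follows. Let $\varphi_j$ be the conjunction of $\varphi$ with the statement that the first $i$ variables agree with some member other than the $j$-th. We run the algorithm on the instance built from $\varphi_1,\dots,\varphi_m$ and delete one member whose index minimizes $g_j$.

If at least two members extend to satisfying assignments, any deletion preserves the invariant. If only member $j^*$ does, then $\varphi_{j^*}$ is the only unsatisfiable formula, so this member is not deleted. The list always has fewer than $2m_0$ members, and the whole procedure takes polynomial time. When all variables are assigned, we test the remaining members directly. Hence $\mathcal P=\mathcal{NP}$. □

**Theorem 5.** *Unless $\mathcal P=\mathcal{NP}$, the following statements hold, even for networks with a single arc.*

1. *Fix $D$ with $\tau(D)>0$. Instances with spread $D$ are not approximable within any constant smaller than $1+\tau(D)$. This holds when $\Xi$ is the intersection of $[-1,1]^K$ with a subspace. If $D\subseteq[-1,1]^2$, it also holds with nonnegative prices and demands.*
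2. *Fix $M>1$ and $N>1$, where $N$ may be infinite. Instances with nonnegative prices and demands, a polyhedral uncertainty set, and ratios $(M,N)$ with one region are not approximable within any constant smaller than $C(M,N)$.*

*Proof.* For part 1, Lemma 1 provides a positive rational point $(\beta,\gamma)\in D$ with $\beta\gamma=\tau$. We apply Lemma 6 with $a=b=1$. The set $\Xi$ is symmetric, and the vector in (2) equals $(\xi^k-\xi^l)(\beta,\gamma)\in2D$. If $D\subseteq[-1,1]^2$, then $\beta,\gamma\le1$, so the data are nonnegative.

For part 2, suppose first that $N$ is finite. Given a rational $\lambda\in(0,1)$, we apply Lemma 6 with
$$a=\lambda,\qquad b=1-\lambda,\qquad\beta=\frac{M-1}{1-\lambda+\lambda M},\qquad\gamma=\frac{N-1}{1-\lambda+\lambda N}.$$
On $\Xi$ we have $(1-\lambda+\lambda M)\,p^k\in[1,M]$ and $(1-\lambda+\lambda N)\,q^k\in[1,N]$. So the data are positive and have ratios $(M,N)$. The number $T=1+\beta\gamma ab$ equals the left-hand side of (8), which tends to $C(M,N)$ as $\lambda$ tends to $1/(1+\sqrt{MN})$. The case $N=\infty$ follows because $C(M,N)\to M$ as $N\to\infty$. □

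Combining Theorems 2 and 5 with the third example of Section 2, we obtain the following.

**Corollary 1.** *Suppose that $\mathcal P\ne\mathcal{NP}$, and consider symmetric polyhedral uncertainty sets. For every fixed $D$, the best approximation factor for instances with spread $D$ is exactly $1+\tau(D)$. In particular, these instances are polynomially solvable if and only if $\tau(D)=0$. For arbitrary affine prices and demands that are nonnegative on $\Xi$, the best factor is exactly $2$.*

Theorem 5 uses general sections of the cube. The boundary $\tau=0$ for exact solvability already appears for the cube itself. The cube is a special case of the budgeted set and of the intersection of a box and a ball.

**Proposition 1.** *Fix $D$ with $\tau(D)>0$. There is a constant $T>1$ such that it is $\mathcal{NP}$-hard to estimate $OPT$ within a factor $T$ for instances with spread $D$, a single arc and $\Xi=[-1,1]^n$.*

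*Proof.* Take a graph on $[n]$ with at least one edge, and let $\mu\ge1/2$ be the largest fraction of its edges contained in a cut. For each edge $\{i,j\}$, create the two commodities $(i,j)$ and $(j,i)$. For $k=(i,j)$, set $z^k=(\xi^i-\xi^j)/2$, $p^k=1+\beta z^k$ and $q^k=1+\gamma z^k$, with $(\beta,\gamma)$ as in the proof of part 1 of Theorem 5. Let $\overline\rho^k=1$ and $\overline d^k=1/|K|$. The arc has initial capacity $0$ and unit cost $1+\tau$.

The $z^k$ sum to zero, and $\sum_k(z^k)^2$ is maximized at a vertex $\xi^*$ of the cube. Hence outsourcing everything costs $1+\tau\mu$. For an arbitrary design, we bound the capacity using scenario $0$, and the bill using the average over $\pm\xi^*$. The cost is at least
$$\frac1{|K|}\sum_{k\in K}\Big((1-g^k)(1+\tau)+g^k\big(1+\tau z^k(\xi^*)^2\big)\Big)\ge1+\tau\mu .$$
Thus $OPT=1+\tau\mu$. The result follows because the maximum cut is $\mathcal{NP}$-hard to approximate within any constant factor below $17/16$ (Håstad, 2001). □

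## 6. Concluding remarks

The polynomial case and the hard case of Pessoa and Poss are the two ends of one scale. Fluctuations common to all commodities cause no loss, and the differences between commodities determine the best possible factor $1+\tau(D)$. A single conic program attains this factor. Unless $\mathcal P=\mathcal{NP}$, no polynomial time method, including semidefinite relaxations, has a better constant guarantee over symmetric polytopes.

Our tight lower bounds concern general polytopes, and particular sets can be easier. For an ellipsoid, the S-lemma gives an exact reformulation with arbitrary affine prices. For the budgeted set and for the intersection of a box and a ball, Proposition 1 rules out an approximation scheme for the optimal value when $\tau>0$, but we do not know the exact thresholds. We have also not compared the conic reformulation numerically with the cutting plane algorithms of Pessoa and Poss.
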